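# Adjusted Blockwise Empirical Likelihood With Optimal Coverage Accuracy For Weakly Dependent Data With Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockwise empirical likelihood confidence regions can miss their nominal level by a wide margin. Wang and Polonik added a pseudo block and stated a coverage error of $O(n^{-5/6})$. Their result needs a fully specified parameter, a tuning parameter made of population moments, and an Edgeworth expansion. In this paper we construct a tuning parameter from the data alone, for possibly overidentified estimating equations that are analytic in a nuisance parameter. Suppose that the mixing coefficients decay like $e^{-ck^\beta}$ and the tails like $e^{-cu^\gamma}$, with $\kappa=(1/\beta+1/\gamma)^{-1}<1$. For any prescribed $\omega_n\to\infty$, we obtain a coverage error of at most $\exp(-n^{\kappa/2}/\omega_n)$ at all levels, with no loss of local power and no Cramér condition. We further show that no first-order equivalent statistic attains $\exp(-cn^{\kappa/2})$, even for a mean. Thus the rate is optimal, and nuisance parameters do not lower it.

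## 1. Introduction

Empirical likelihood (Owen, 1988) gives $\chi^2$-calibrated confidence regions without a parametric model. Work on their coverage error follows two lines. The first improves the calibration: for i.i.d. data, a Bartlett factor reduces the error to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991). The second removes the coverage bound imposed by the convex hull (Tsao, 2004), for instance by a pseudo observation (Chen, Variyath and Abraham, 2008). Liu and Chen (2010) joined the two lines by letting the pseudo observation perform the Bartlett correction.

For dependent data, Kitamura (1997) introduced blockwise empirical likelihood (BEL), and Zhang and Shao (2016) studied its convex hull problem. The closest work to ours is the adjusted blockwise empirical likelihood (ABEL) of Wang and Polonik (2019). With nuisance parameters they obtain a $\chi^2$ limit without a rate. Without them, their Theorem 4.1 states the rate $O(n^{-5/6})$ under geometric mixing and the conditions of Götze and Hipp (1983). Its proof identifies the covariance of the normalized sample mean with that of a normalized block mean. These generally differ by the order of the inverse block length, and we do not use that theorem.

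The other published error bounds that we know for studentized statistics under weak dependence are also polynomial. They include results for the block bootstrap (Götze and Künsch, 1996; Inoue and Shintani, 2006), Edgeworth expansions (Lahiri, 2010) and Berry–Esseen bounds (Cai, Lu and Zhang, 2026). Betting methods guarantee at least nominal coverage in finite samples (Voráček and Orabona, 2025) and can be asymptotically efficient (Martinez-Taboada and Ramdas, 2026). Those results concern bounded observations with a constant conditional mean.

We determine the best possible coverage error in the presence of nuisance parameters and attain it by ABEL. The adjustment is tuned to match an auxiliary pivot, and the main work is the construction of this pivot. A residue formula produces block scores whose conditional means vanish almost exactly, although the nuisance parameter is estimated. A transport recursion then turns these scores into a $\chi^2$ variable.

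Several ingredients have earlier sources. Making a rejection probability a bounded martingale is the idea behind the betting methods above, and our martingale of densities resembles the stochastic localization of Eldan (2013). The residue formula is a form of the inversion formula of Good (1960). Randomly truncated Taylor series are used by Blanchet, Chen and Glynn (2015) and Chopin, Crucinio and Singh (2024). We remove external randomness by the device of von Neumann (1951).

Section 2 fixes the notation and assumptions, and Section 3 constructs the tuning parameter. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in Section 7.

## 2. Adjusted blockwise empirical likelihood

Let $X_1,\dots,X_n$ be observed vectors and let $g(x;\theta)\in\mathbb R^q$ be an estimating function. Write $\theta=(\theta^H,\eta)$, where $\theta^H$ is tested and the nuisance parameter $\eta$ lies in a compact set $\mathcal K\subset\mathbb R^s$. We assume $\nu=q-s\ge1$. The case $s=0$ is allowed, and then everything involving $\eta$ is void. Fix $\theta^H$ and put
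$$g_t(\eta)=g(X_t;\theta^H,\eta),\qquad G(\eta)=\mathbb Eg_t(\eta),\qquad \bar g_I=|I|^{-1}\sum_{t\in I}g_t,\qquad \bar g=\bar g_{\{1,\dots,n\}}.$$
For vectors and matrices, $|\cdot|$ is the Euclidean or operator norm.

Let $\tilde\eta$ be any estimator, such as the maximum BEL estimator. Let $T_1,\dots,T_Q$ be averages of $g_t(\tilde\eta)$ over blocks of length $M$, with mean $\overline T$, and add the point $T_{Q+1}=-a\overline T$. The ABEL statistic is
$$\mathcal L_n(a)=-\frac{2n}{QM}\log\mathcal R(a),\qquad \mathcal R(a)=\max\Big\{\prod_{i=1}^{Q+1}(Q+1)p_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iT_i=0\Big\},$$
with $\max\emptyset=0$. We permit negative $a$.

**Lemma 2.1.** *If $\overline T\ne0$, then for every $w\in[0,\infty)$ there is a largest $a\le Q$ with $\mathcal L_n(a)=w$.*

At this $a$ the origin is a convex combination of $T_1,\dots,T_{Q+1}$ with positive weights, so the convex hull does not limit the coverage.

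Our assumptions involve positive constants $c_0,C_0,r_0,\beta,\gamma$.

- **A.1** $\{X_t\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le C_0\exp(-c_0k^\beta)$.
- **A.2** Each $g_t$ extends holomorphically to $\mathcal N=\{\eta\in\mathbb C^s:\operatorname{dist}(\eta,\mathcal K)<2r_0\}$ and is real at real points. All moments of $F_t=\sup_{\mathcal N}|g_t|$ are finite.
- **A.3** For some $\eta_0\in\mathcal K$, we have $|G(\eta)-G(\eta_0)|\ge c_0|\eta-\eta_0|$ on $\mathcal K$. The singular values of $D=G'(\eta_0)$ and of $S=\sum_{k\in\mathbb Z}\operatorname{Cov}\{g_0(\eta_0),g_k(\eta_0)\}$ are at least $c_0$.
- **A.4** A known real function $h$ satisfies $P\{h(X)\ne h(X')\}\ge c_0$ for independent copies $X,X'$ of $X_1$.
- **A.5** $P(F_t>u)\le C_0\exp(-c_0u^\gamma)$ for $u>0$, and $\kappa=(1/\beta+1/\gamma)^{-1}<1$.

The value $\theta^H$ is true when $G(\eta_0)=0$. For a fixed law, A.3 then follows from uniqueness of the root, full rank of $D$, and $S>0$. Since $S>0$ makes $X_1$ nonconstant, A.4 holds for any Borel injection $h$ and some $c_0$. When $s=0$, no smoothness of $g$ is required.

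## 3. A data-driven tuning parameter

Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/\log n$, and put
$$n_0=\lfloor\varepsilon n\rfloor,\quad \ell=\lfloor\varepsilon^2\sqrt n\rfloor,\quad m=\lfloor\varepsilon\ell\rfloor,\quad N=\Big\lfloor\frac{n-2n_0}{\ell+m}\Big\rfloor,\quad L=\lfloor(1-3\varepsilon)N\rfloor,\quad R=\frac1\varepsilon .$$
Throughout, $n$ is sufficiently large. The pilot sample is $I_*=\{1,\dots,n_0\}$. It is followed by blocks $I_1,\dots,I_N$ of length $\ell$, each preceded by a gap of length $m$. These are separate from the blocks defining the $T_i$. Note that $L\ell=\{1-O(\varepsilon)\}n$.

**Step 1: pilot estimates.** Let $\hat\eta$ minimize $|\bar g_{I_*}|$ on $\mathcal K$, and put $\hat D=\bar g_{I_*}'(\hat\eta)$. Let $\hat S$ be the average of $\ell\,\bar g_I(\hat\eta)\bar g_I(\hat\eta)^\top$ over $\lfloor n_0/\ell\rfloor$ disjoint intervals $I\subset I_*$ of length $\ell$. Put $\hat A=(\hat D^\top\hat D)^{-1}\hat D^\top$ and choose, measurably, a $\nu\times q$ matrix $\hat B$ with
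$$\hat B\hat D=0,\qquad \hat B\hat S\hat B^\top=\mathrm I_\nu .$$
If $\hat D$ is rank deficient, set $\hat A=0$ and $\hat B=0$. If $\hat S$ is singular or $|\hat B|>1/\varepsilon$, set $\hat B=0$.

**Step 2: nearly unbiased scores.** Write $|u|_\rho$ for the supremum of $|u|$ on the polydisc $\{\zeta\in\mathbb C^s:\max_i|\zeta_i|\le\rho\}$. For a block $I$, let
$$f_I(\zeta)=\hat B\bar g_I(\hat\eta+\zeta),\qquad \Delta_I(\zeta)=\hat A\bar g_I(\hat\eta+\zeta)-\zeta .$$
Replace $f_I$ by zero if $|f_I|_{\varepsilon^2}>1$, and $\Delta_I$ by zero if $2s|\Delta_I|_{\varepsilon^2}>\varepsilon^3$. Define $\Psi_0(f)=f(0)$ and
$$\Psi_j(f,\Delta_1,\dots,\Delta_j)=(-1)^j\sum_{1\le i_1\le\dots\le i_j\le s}[\zeta_{i_1}\cdots\zeta_{i_j}]\ f\,\Delta_1^{i_1}\cdots\Delta_j^{i_j}.$$
Here superscripts denote coordinates, and the bracket extracts a Taylor coefficient at zero. Cauchy's estimate gives
$$|\Psi_j(f,\Delta_1,\dots,\Delta_j)|\le|f|_\rho\prod_{l=1}^j\frac{s|\Delta_l|_\rho}{\rho},\qquad 0<\rho\le\varepsilon^2. \tag{1}$$

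Let $J_1,\dots,J_L$ be i.i.d. nonnegative integers, independent of the data, with $P(J_k\ge j)=\varepsilon^j$. Stage $k$ takes the next $J_k+1$ unused blocks $I_{k,0},\dots,I_{k,J_k}$ and computes
$$\xi_k=\sum_{j=0}^{J_k}\varepsilon^{-j}\,\Psi_j\big(f_{I_{k,0}},\Delta_{I_{k,1}},\dots,\Delta_{I_{k,j}}\big)\in\mathbb R^\nu .$$
The term $j=0$ is the usual projected score. The other terms remove the bias caused by the pilot estimates. By (1), $|\xi_k|\le2$ always.

**Step 3: transport.** On $\mathbb R^\nu$, let $V(z)=|z|^2/2$ for $|z|\le R$ and $V(z)=R|z|-R^2/2$ otherwise. Let $\varphi$ be the probability density proportional to $e^{-V}$. For $R|y|\le1/2$, define
$$H_y(z)=z+\tau y,\qquad\text{where}\quad \int_0^\tau\varphi(z+uy)\,du=\varphi(z+\tau y). \tag{2}$$
Lemma 7.4 shows that $\tau$ exists and is unique. Put
$$w_k=(1+\varepsilon)L-k,\qquad y_k=(\ell/w_{k-1})^{1/2}\xi_k .$$
Then $R|y_k|=O(\varepsilon^{1/2})$, so (2) applies. Draw $Z_L$ from $\varphi$ independently of everything else, and run backwards:
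$$Z_{k-1}=H_{y_k}(Z_k),\qquad k=L,\dots,1.$$
Let $\Phi_R$ be the distribution function of $|Z_L|^2$ and $\Phi_\infty$ that of $\chi^2_\nu$. Put $W^*=\Phi_\infty^{-1}\{\Phi_R(|Z_0|^2)\}$. If Step 2 needs more than $N$ blocks, which we call overflow, put $W^*=0$.

**Step 4: removing the randomization.** Let $K=\lfloor n_0/(2m)\rfloor$ and
$$\sigma_j=\operatorname{sign}\{h(X_{n-n_0+2jm})-h(X_{n-n_0+(2j-1)m})\},\qquad j\le K.$$
Read the nonzero signs as bits $b_1,\dots,b_{K'}$, and put $U=\sum_{i\le K'}b_i2^{-i}+2^{-K'-1}$. The function $F^*(x)=P(W^*\le x\mid X_1,\dots,X_{n-n_0})$ is known, since it integrates only over the $J_k$ and $Z_L$. Set
$$W=\begin{cases}\inf\{x:F^*(x)\ge U\},&\min_{\mathcal K}|\bar g|\le\varepsilon,\\ n,&\text{otherwise.}\end{cases}$$

Finally, let $\hat a$ be the solution of $\mathcal L_n(\hat a)=W$ given by Lemma 2.1. If $\overline T=0$, the pseudo block has no direction, and we define the adjusted statistic $\mathcal L_n(\hat a)$ to be $W$. The result is a function of the data alone, and the construction does not use $\beta$ or $\gamma$.

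## 4. Coverage error and its optimality

The first theorem bounds the coverage error of the region $\{\theta^H:\mathcal L_n(\hat a)\le x\}$, where $x$ is any quantile of $\chi^2_\nu$.

**Theorem 4.1.** *Suppose that A.1–A.4 hold and $G(\eta_0)=0$. Let*
$$E_n=\sup_x\big|P\{\mathcal L_n(\hat a)\le x\}-P(\chi_\nu^2\le x)\big|.$$

*(a) $E_n=O(n^{-k})$ for every $k$.*

*(b) If A.5 also holds, then $E_n\le C\exp\{-c(\varepsilon_n^6\sqrt n)^\kappa\}$. The constants are uniform over all laws that satisfy A.1–A.5 with the same constants.*

Given $\omega_n\to\infty$, choose $\varepsilon_n$ with $\varepsilon_n^{6\kappa}\omega_n\to\infty$. Part (b) then gives
$$E_n\le\exp(-n^{\kappa/2}/\omega_n)\qquad\text{for all large }n. \tag{3}$$

Accurate coverage is useful only if power is kept. Put
$$\Lambda_n=n\,\bar g(\eta_0)^\top\Pi\,\bar g(\eta_0),\qquad \Pi=S^{-1}-S^{-1}D(D^\top S^{-1}D)^{-1}D^\top S^{-1}.$$
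This is the common first-order approximation of the efficient GMM statistic and the profile BEL statistic (Kitamura, 1997).

**Theorem 4.2.** *Let the law and $\theta^H$ vary with $n$. Suppose that A.1–A.4 hold with fixed constants and moment bounds, and that $G(\eta_0)=O(n^{-1/2})$. Then $\mathcal L_n(\hat a)=\Lambda_n+o_p(1)$. For a fixed law and $\theta^H$ satisfying A.1, A.2 and $\min_{\mathcal K}|G|>0$, we have $\mathcal L_n(\hat a)\to\infty$ in probability.*

The tuning parameter also lies, in probability, in the range $a=o(n/M)$ considered by Wang and Polonik. The two extra hypotheses below are the standard first-order facts about BEL.

**Proposition 4.3.** *In the setting of Theorem 4.1, take $Q=\lfloor n/M\rfloor\to\infty$ non-overlapping blocks and put $\hat\Sigma=Q^{-1}\sum_{i\le Q}T_iT_i^\top$. If $\max_{i\le Q}T_i^\top\hat\Sigma^{-1}T_i=o_p(Q)$ and $Q\overline T^\top\hat\Sigma^{-1}\overline T=\Lambda_n+o_p(1)$, then $\hat a=o_p(Q)$.*

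For the lower bound, take $X_t\in\mathbb R^q$, $g_t(\eta)=X_t-(0_\nu,\eta)$, $\mathcal K=[-1,1]^s$, $r_0=1$ and $h(x)=x^1$. Fix $\beta,\gamma$ with $\kappa<1$, a constant $c_0\le1/2$, and a sufficiently large $C_0$. Let $\mathcal P$ be the class of laws satisfying A.1–A.5 and $G(\eta_0)=0$. Under $P_0\in\mathcal P$, let all coordinates of all $X_t$ be independent and uniform on $[-\sqrt3,\sqrt3]$.

**Theorem 4.4.** *Let $W_n$ be any statistics, possibly randomized, with $W_n-\Lambda_n\to0$ in $P_0$-probability. Put*
$$e_n(x)=\sup_{P\in\mathcal P}\big|P(W_n\le x)-P(\chi^2_\nu\le x)\big|.$$

*(a) For every $x>0$ there is $C$ such that $e_n(x)\ge\exp(-Cn^{\kappa/2})$ for all large $n$.*

*(b) For every $\delta>0$ there is $x$ such that $e_n(x)\ge\exp(-\delta n^{\kappa/2})$ for all large $n$.*

Combining (3) with Theorems 4.2 and 4.4 gives an exact characterization. A first-order equivalent statistic can have error at most $e^{-u_n}$ for all large $n$, over $\mathcal P$ and all levels, **if and only if** $u_n=o(n^{\kappa/2})$.

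## 5. Application

Assume geometric mixing, so that $\beta=1$, together with A.3 and A.4.

For the mean of sub-Gaussian vectors, $\gamma=2$, and the error is at most $\exp(-n^{1/3}/\omega_n)$.

Wang and Polonik test single coefficients in a time series regression, a problem to which their higher-order theorem does not apply. The estimating function is linear in the remaining coefficients. If the response and the regressors are sub-Gaussian, A.5 holds with $\gamma=1$, and the error is at most $\exp(-n^{1/4}/\omega_n)$. The same bound holds for overidentified linear models with sub-Gaussian instruments.

For logistic regression with bounded covariates, the score is holomorphic and bounded on $\mathcal N$ when $r_0$ is small. Hence A.5 holds for every $\gamma$, and the error is $O\{\exp(-n^{1/2-\delta})\}$ for every $\delta>0$. The data may be discrete in all three examples.

## 6. Conclusion

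With a data-driven tuning parameter, ABEL attains the optimal coverage error. The exponent is determined by the mixing rate and the tails, and analytic nuisance parameters do not change it.

The results are asymptotic and concern a fixed dimension. The construction requires a small $\varepsilon$, hence a very large $n$, and we make no claim about moderate samples. Step 4 makes the region non-randomized, but it does so by using the last observations as a seed. When the exponents satisfy $1/\beta+1/\gamma\le1$, our bound is $\exp(-n^{1/2-\delta})$, and we have not determined the exact rate with nuisance parameters.

## 7. Proofs

The constants $c,C$ may change from line to line. We write $\tilde O$ for a bound up to a power of $\log n$, so that $1/\varepsilon=\tilde O(1)$.

**Proof of Lemma 2.1.** By compactness of the simplex, $\mathcal R$ is upper semicontinuous. Suppose that $\mathcal R(a)>0$, with optimal weights $p_i>0$. Adding $p_{Q+1}(a'-a)/Q$ to each of $p_1,\dots,p_Q$ and renormalizing gives feasible weights for $a'$ near $a$. Hence $\mathcal R$ is continuous. Equal weights give $\mathcal R(Q)=1$. Feasibility forces $p_{Q+1}|a||\overline T|\le\max_{i\le Q}|T_i|$, so $\mathcal R(a)\to0$ as $a\to-\infty$. The intermediate value theorem finishes the proof. ∎

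We use two published inequalities. Let $\{Y_t\}$ be real, centered and stationary, with mixing coefficients as in A.1, and let $S_k=Y_1+\dots+Y_k$.

- If $j>2$ and $\mathbb E|Y_1|^{j+1}$ is bounded, then $\|S_k\|_j\le C\sqrt k$ (Yokoyama, 1980).
- If $|Y_1|$ obeys a tail bound as in A.5, then for $k\ge4$ and $x>1$,
$$P(|S_k|\ge x)\le k\exp(-cx^\kappa)+2\exp(-cx^2/k) \tag{4}$$
(Merlevède, Peligrad and Rio, 2011, Theorem 1 and Remark 1).

The constants depend only on the mixing, moment and tail bounds.

Let $\mathcal N'$ be the complex $r_0$-neighbourhood of $\mathcal K$. For intervals $I$, put
$$d(I)=\sup_{\mathcal N'}|\bar g_I-G|,\qquad \delta_n=\alpha(m)^{1/2}+\max_{\ell\le|I|\le n}P\{d(I)>\varepsilon^4\}^{1/2}.$$

**Lemma 7.1.** *Under A.1 and A.2 the following hold.*

*(i) $\|d(I)\|_j\le C_j|I|^{-1/2}$ for every $j$, and $\delta_n=O(n^{-k})$ for every $k$.*

*(ii) If $\mathcal F$ is generated by observations at least $m$ time units before $I$, then $\mathbb E\sup_{\mathcal N'}|\mathbb E(\bar g_I\mid\mathcal F)-G|\le C\delta_n$.*

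*(iii) Under A.5, $\delta_n\le C\exp\{-c(\varepsilon^6\sqrt n)^\kappa\}$.*

*Proof.* For holomorphic $u$, the mean value property gives $\sup_{\mathcal N'}|u|\le C_*\operatorname{avg}_{\mathcal N}|u|$. Part (i) now follows from the inequalities of Minkowski, Yokoyama and Markov. Part (ii) follows in the same way from the covariance inequality $\mathbb E|\mathbb E(Y\mid\mathcal F)-\mathbb EY|\le C\alpha(m)^{1/2}\|Y\|_2$.

For (iii), let $u=\bar g_I-G$ and $v=\varepsilon^4/(2C_*)$. If $d(I)>\varepsilon^4$, the average of $|u|1\{|u|>v\}$ over $\mathcal N$ exceeds $v$. Therefore
$$P\{d(I)>\varepsilon^4\}\le Cv^{-1}\sup_{\eta\in\mathcal N}P\{|u(\eta)|>v\}^{1/2}.$$
Apply (4) to the real and imaginary parts of each coordinate, with $k=|I|$ and $x=cvk$. Then $x\ge c\varepsilon^6\sqrt n$ and $x^2/k\ge c\varepsilon^{10}\sqrt n$. Since $\kappa<\min(1,\beta)$ and $\varepsilon\ge1/\log n$, the second term of (4), the term $\alpha(m)^{1/2}$ and all polynomial factors are absorbed. ∎

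We next record a local expansion. Suppose that $d(I_*)\le t$ and $|G(\eta_0)|\le t$, where $t\le\varepsilon^4$. The definition of $\hat\eta$ gives $|G(\hat\eta)|\le3t$. By A.3 and Cauchy's estimates,
$$|\hat\eta-\eta_0|+|\hat D-D|\le Ct,\qquad|\hat A|\le C. \tag{5}$$
Let $t'\ge t$, and let $u=G$, or $u=\bar g_I$ with $d(I)\le t'$. Then, for $|\zeta|\le r_0/2$,
$$u(\hat\eta+\zeta)=\hat D\zeta+O(t'+|\zeta|^2),\qquad u'(\hat\eta+\zeta)=\hat D+O(t'+|\zeta|). \tag{6}$$

**Lemma 7.2.** *Let $f$ and $\Delta$ be holomorphic near the closed polydisc of radius $\rho$, with $2s|\Delta|_\rho\le\rho$ and $|\Delta'|_\rho\le1/2$. Suppose that $f(\zeta^*)=0$ and $\zeta^*+\Delta(\zeta^*)=0$ at some point of the polydisc. Then $\sum_{j\ge0}\Psi_j(f,\Delta,\dots,\Delta)=0$.*

*Proof.* Let $\langle\cdot\rangle$ be the average over the torus $|\zeta_1|=\dots=|\zeta_s|=\rho$. Expanding geometric series shows that the sum equals $\langle f\prod_l(1+\Delta^l/\zeta_l)^{-1}\rangle$.

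Integrating along the segment from $\zeta^*$ to $\zeta$ gives
$$\zeta+\Delta(\zeta)=A_1(\zeta)(\zeta-\zeta^*),\qquad f(\zeta)=A_2(\zeta)(\zeta-\zeta^*),$$
with holomorphic matrices $A_1,A_2$ and $|A_1-\mathrm I|\le1/2$. Hence $f=\sum_i(\zeta_i+\Delta^i)v_i$, where the $v_i$ are the holomorphic columns of $A_2A_1^{-1}$. The $i$th summand contributes
$$\Big\langle\zeta_i\,v_i\prod_{l\ne i}(1+\Delta^l/\zeta_l)^{-1}\Big\rangle .$$
With the other variables fixed on their circles, the integrand is holomorphic in $|\zeta_i|\le\rho$ and vanishes at $\zeta_i=0$. Its average is therefore zero. ∎

From now on, continue the process and the blocks beyond the sample, so that all $\xi_k$ are defined. This changes $W^*$ only on the overflow event. Since $\mathbb E2^{J_k}\le e^{3\varepsilon/2}$ for $\varepsilon\le1/6$, that event has probability at most
$$P\Big(\sum_{k\le L}J_k>3\varepsilon N\Big)\le e^{-\varepsilon N/2}\le e^{-c\sqrt n}. \tag{7}$$
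Let $\mathcal G_k$ be generated by $J_1,\dots,J_k$ and the observations up to the end of stage $k$, with $\mathcal G_0$ generated by the pilot sample. Put $\mathcal E=\{d(I_*)\le\varepsilon^4\}$ and
$$f(\zeta)=\hat BG(\hat\eta+\zeta),\qquad\Delta(\zeta)=\hat AG(\hat\eta+\zeta)-\zeta,\qquad\psi=\sum_{j\ge0}\Psi_j(f,\Delta,\dots,\Delta).$$

**Lemma 7.3.** *If $|G(\eta_0)|\le\varepsilon^4$, then*
$$\mathbb E\big\{1_{\mathcal E}\,|\mathbb E(\xi_k\mid\mathcal G_{k-1})-\psi|\big\}\le C\varepsilon^{-2}\delta_n .$$
*If $G(\eta_0)=0$, then $\psi=0$ on $\mathcal E$.*

*Proof.* Work on $\mathcal E$ with $\rho=\varepsilon^2$. By (5) and (6),
$$|f|_\rho\le C\varepsilon^3,\qquad|\Delta|_\rho\le C\varepsilon^4,\qquad|\Delta'|_\rho\le C\varepsilon^2.$$
The second claim follows from Lemma 7.2 with $\zeta^*=\eta_0-\hat\eta=O(\varepsilon^4)$.

The same bounds hold for the block functions when $d(I)\le\varepsilon^4$, so these are then not replaced by zero. Before replacement, we always have $|f_I|_\rho\le C\{1+d(I)\}/\varepsilon$ and $|\Delta_I|_\rho\le C\{1+d(I)\}$. Let $\mathcal F$ be generated by all observations before the gap that precedes $I$. The pilot estimates are $\mathcal F$-measurable. Lemma 7.1(ii) and the Cauchy–Schwarz inequality therefore give
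$$\mathbb E\{1_{\mathcal E}|\mathbb E(f_I\mid\mathcal F)-f|_\rho\}\le C\delta_n/\varepsilon,\qquad \mathbb E\{1_{\mathcal E}|\mathbb E(\Delta_I\mid\mathcal F)-\Delta|_\rho\}\le C\delta_n. \tag{8}$$

Condition on $J_1,\dots,J_{k-1}$, which fixes the blocks $I_{k,0},I_{k,1},\dots$. Averaging over $J_k$ yields
$$\mathbb E(\xi_k\mid\mathcal G_{k-1})=\sum_{j\ge0}\mathbb E\{\Psi_j(f_{I_{k,0}},\Delta_{I_{k,1}},\dots,\Delta_{I_{k,j}})\mid\mathcal G_{k-1}\}.$$
Each $\Psi_j$ is multilinear. Replace its arguments by $\Delta$ or $f$, from the last to the first, conditioning each time on the observations before the relevant gap. By (1) and (8), each of the $j$ replacements by $\Delta$ costs at most $C\varepsilon^{-2}\delta_n(\varepsilon/2)^{j-1}$ in $L^1$ on $\mathcal E$. The replacement by $f$ costs at most $C\varepsilon^{-1}\delta_n(\varepsilon/2)^j$. Summing over $j$ proves the first claim. ∎

**Lemma 7.4.** *(i) Let $R\ge1$ and $R|y|\le1/2$. Equation (2) has a unique solution, which satisfies $0<\tau<2$ and*
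$$\tau=1-\tfrac12y^\top\nabla V(z)+O(R^2|y|^2)$$
*uniformly in $z$. The map $H_y$ carries the density $\varphi$ to $\varphi\,(1+y^\top\nabla V)$.*

*(ii) For every Borel set $A$,*
$$\Big|P(Z_0\in A)-\int_A\varphi\Big|\le R\sum_{k=1}^L\mathbb E\,|\mathbb E(y_k\mid\mathcal G_{k-1})|.$$

*Proof.* (i) The gradient $\nabla V$ is 1-Lipschitz and bounded by $R$. The case $y=0$ is trivial. Otherwise, fix a line $\{z_0+uy\}$ and put $\Upsilon(u)=\int_{-\infty}^u\varphi(z_0+vy)\,dv$. The function $\Upsilon-\Upsilon'$ has derivative $\varphi\,(1+y^\top\nabla V)>0$ and the same limits at $\pm\infty$ as $\Upsilon$. At $z=z_0+uy$, equation (2) reads
$$(\Upsilon-\Upsilon')(u+\tau)=\Upsilon(u).$$
This has a unique solution, which is positive. It defines the increasing transport between the two densities on this line, and Fubini's theorem gives the claim about $H_y$.

Next, rewrite (2) as
$$1=\int_0^\tau\exp\{V(z+\tau y)-V(z+uy)\}\,du.$$
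The exponent is at least $-(\tau-u)/2$, so $\tau\le2\log2$. The exponent also equals $(\tau-u)y^\top\nabla V(z)+O(|y|^2)$. Thus $1=\tau+\frac12\tau^2y^\top\nabla V(z)+O(R^2|y|^2)$, which gives the expansion.

(ii) Let $\phi_k=1_A\circ H_{y_1}\circ\dots\circ H_{y_k}$, a $\mathcal G_k$-measurable function with values in $[0,1]$. By (i),
$$\int\phi_k\varphi=\int\phi_{k-1}\varphi+y_k^\top\int\phi_{k-1}\varphi\,\nabla V .$$
The last integral is $\mathcal G_{k-1}$-measurable and has norm at most $R$. Take expectations, sum over $k$, and use $P(Z_0\in A)=\mathbb E\int\phi_L\varphi$. ∎

**Lemma 7.5.** *For every $[0,1]$-valued function $\phi$ of $X_1,\dots,X_{n-n_0}$,*
$$|P(U\le\phi)-\mathbb E\phi|\le Cn\delta_n+e^{-c\sqrt n}.$$

*Proof.* Let $\mathcal F_t=\sigma(X_u:u\le t)$, and let $\pi\ge c_0$ be the probability in A.4. At a fixed $y$, the conditional probability of $\{h(X_{t+m})<y\}$ given $\mathcal F_t$ differs from the unconditional one by $O\{\alpha(m)\}$ in $L^1$. The same is true with $\le$ in place of $<$. Using $k$ quantiles and monotonicity, the supremum of these differences over $y$ has expectation $O\{k\alpha(m)+1/k\}$. Optimizing over $k$ gives $O\{\alpha(m)^{1/2}\}$.

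Put $y=h(X_t)$, condition on $\mathcal F_{t-m}$, and use mixing once more. It follows that the conditional law of $\sigma_j$, given the first $n-n_0$ observations and the earlier signs, is within $C\delta_n$ in $L^1$ of the law $(\pi/2,1-\pi,\pi/2)$ on $\{-1,0,1\}$.

At a total variation cost of $CK\delta_n$, we may therefore take the signs to be i.i.d. with this law and independent of $\phi$. Given $K'$, the bits are then independent and fair, so $U$ is within $2^{-K'}$ of the uniform law in Kolmogorov distance. Finally, $\mathbb E2^{-K'}=(1-\pi/2)^K$ and $\sqrt n\le K\le n$. ∎

**Proof of Theorem 4.1.** By Lemma 7.3 and $|\xi_k|\le2$,
$$\mathbb E|\mathbb E(\xi_k\mid\mathcal G_{k-1})|\le C\varepsilon^{-2}\delta_n+2P(\mathcal E^c)\le C\varepsilon^{-2}\delta_n .$$
We have $R(\ell/w_{k-1})^{1/2}\le1$ and $L\varepsilon^{-2}\le n$. By Lemma 7.4(ii) and (7), the law of $W^*$ is within $Cn\delta_n+e^{-c\sqrt n}$ of $\chi^2_\nu$ in total variation.

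The second case in the definition of $W$ implies $d(\{1,\dots,n\})>\varepsilon^4$, so it has probability at most $\delta_n$. In the first case, $W\le x$ if and only if $U\le F^*(x)$. Since $\mathbb EF^*(x)=P(W^*\le x)$, Lemma 7.5 gives
$$E_n\le Cn\delta_n+Ce^{-c\sqrt n}.$$
Both parts now follow from Lemma 7.1. ∎

**Proof of Theorem 4.2.** Under a fixed alternative, Lemma 7.1(i) shows that $W=n$ with probability tending to one. Now let $G(\eta_0)=O(n^{-1/2})$, and put
$$Y_k=\sqrt\ell\,\xi_k,\qquad v_k=\sqrt\ell\,\bar g_{I_{k,0}}(\eta_0),\qquad r_k=Y_k-\hat Bv_k.$$
The $v_k$ have bounded moments of every order. Let $\mathcal E'$ be the event that there is no overflow, that $d(I_*)\le n^{-2/5}$, and that $d(I_j)\le n^{-1/5}$ for all $j\le N$. By Lemma 7.1(i) and (7), its complement has probability smaller than every power of $1/n$.

*The pilot covariance.* On $\mathcal E'$, replacing $\hat\eta$ by $\eta_0$ changes $\sqrt\ell\,\bar g_I(\hat\eta)$ by at most $Cn^{-3/20}\{1+d(I)\}$. Computed at $\eta_0$, the estimator $\hat S$ has mean $S+\tilde O(n^{-1/2})$ and entries of variance $O(\ell/n_0)$. Hence $\hat S-S=O_p(n^{-1/10})$. With probability tending to one, $\hat B$ is therefore bounded and satisfies $\hat B\hat S\hat B^\top=\mathrm I$. The rows of $\hat B\hat S^{1/2}$ are then an orthonormal basis of the orthogonal complement of the columns of $\hat S^{-1/2}\hat D$. Consequently
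$$\hat B^\top\hat B=\Pi+o_p(1). \tag{9}$$

*Linearizing the scores.* On $\mathcal E'$, apply (6) with $t'=n^{-1/5}$ and (1) with $\rho=\sqrt{t'}$. This gives $|\Psi_j|\le C\varepsilon^{-1}t'(C\sqrt{t'})^j$, so the terms $j\ge1$ of $\xi_k$ sum to $\tilde O(n^{-3/10})$. Because $\hat B\hat D=0$, we also have $f_I(0)-\hat B\bar g_I(\eta_0)=\tilde O(n^{-3/5})$. Uniformly in $k$, on $\mathcal E'$,
$$|r_k|=\tilde O(n^{-1/20}),\qquad|Y_k|=\tilde O(n^{1/20}),\qquad|y_k|=\tilde O(n^{-1/5}). \tag{10}$$
The complement of $\mathcal E'$ contributes negligibly to moments, so $\mathbb E|r_k|^2=\tilde O(n^{-1/10})$.

The same argument for $f$ and $\Delta$, with $t'=n^{-2/5}$, gives $\psi-\hat BG(\eta_0)=\tilde O(n^{-3/5})$ when $d(I_*)\le n^{-2/5}$. Lemmas 7.1(ii) and 7.3 then yield
$$\mathbb E|\mathbb E(r_k\mid\mathcal G_{k-1})|=\tilde O(n^{-7/20})=o(L^{-1/2}),\qquad \mathbb E|\mathbb E(v_k\mid\mathcal G_{k-1})|=O(L^{-1/2}).$$
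Applying Doob's inequality to the martingale parts, we obtain
$$\max_k\Big|\sum_{i\le k}r_i\Big|=o_p(\sqrt L),\qquad\max_k\Big|\sum_{i\le k}Y_i\Big|=O_p(\sqrt L). \tag{11}$$

*The quadratic term.* Put $u_k=\nabla V(Z_k)$. We claim that
$$\max_k\Big|\sum_{i>k}w_{i-1}^{-1/2}(\mathrm I-Y_iY_i^\top)u_i\Big|=o_p(\sqrt L). \tag{12}$$
Split the indices into consecutive groups $\mathcal A$ of size $b=\lceil n^{1/20}\rceil$. Conditionally on the $J_k$, the $v_i$ come from blocks at least $m$ apart. Thus $\mathbb E|\sum_{i\in\mathcal A}(v_iv_i^\top-S)|=O(\sqrt b)$. With probability tending to one,
$$\mathrm I-Y_iY_i^\top=\hat B(\hat S-v_iv_i^\top)\hat B^\top+O(|r_i||v_i|+|r_i|^2)\qquad\text{for all }i.$$
It follows that
$$\sum_{\mathcal A}\Big|\sum_{i\in\mathcal A}(\mathrm I-Y_iY_i^\top)\Big|=O_p(Ln^{-1/40}). \tag{13}$$

The vectors $w_{i-1}^{-1/2}u_i$ are $\tilde O(L^{-1/2})$. Since $|u_{i-1}-u_i|\le2|y_i|$, they vary by $\tilde O(L^{-1/2}n^{-3/20})$ within a group on $\mathcal E'$. By (10), freezing them within each group changes the sum in (12) by $\sqrt L\,\tilde O(n^{-1/20})$. The at most two incomplete groups contribute $\tilde O(bL^{-1/2}n^{1/10})$. Now (13) proves (12).

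*Solving the recursion.* When $|Z_k|\le R$, we have $u_k=Z_k$. Also $\sqrt{w_{k-1}}-\sqrt{w_k}=\frac12w_{k-1}^{-1/2}+O(w_k^{-3/2})$. For such $k$, Lemma 7.4(i) and (10) give, on $\mathcal E'$,
$$\sqrt{w_{k-1}}\,Z_{k-1}-\sqrt{w_k}\,Z_k=Y_k+\tfrac12w_{k-1}^{-1/2}(\mathrm I-Y_kY_k^\top)u_k+\sqrt L\,\tilde O(n^{-3/5}).$$
Let $k^*$ be the largest $k$ with $|Z_k|>R$, or zero if there is none. Summing over $k>k^*$ and using (12),
$$\sqrt{w_{k^*}}\,Z_{k^*}=\sqrt{\varepsilon L}\,Z_L+\sum_{k>k^*}Y_k+o_p(\sqrt L).$$
Since $w_{k^*}\ge\varepsilon L$, (11) implies $|Z_{k^*}|=O_p(\varepsilon^{-1/2})=o_p(R)$. Hence $k^*=0$ with probability tending to one, and
$$Z_0=\hat B\,L^{-1/2}\sum_{k\le L}v_k+o_p(1).$$

Without overflow, the blocks $I_{k,0}$ cover all but $O(\varepsilon n)$ of the sample. Given the $J_k$, the sum of $g_t(\eta_0)$ over the remaining indices has second moment $O(\varepsilon n)$. Thus $L^{-1/2}\sum_kv_k=\sqrt n\,\bar g(\eta_0)+o_p(1)$, and (9) gives $|Z_0|^2=\Lambda_n+o_p(1)$. As $\Phi_R\to\Phi_\infty$ uniformly, $W^*=\Lambda_n+o_p(1)$.

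Finally, for each $\delta>0$ it follows that $F^*(\Lambda_n-\delta)\to0$ and $F^*(\Lambda_n+\delta)\to1$ in probability. By Lemma 7.5, $U$ converges in law to a uniform variable. Therefore $P(|W-\Lambda_n|\le\delta)\to1$, because the second case in the definition of $W$ has vanishing probability. ∎

**Proof of Proposition 4.3.** By duality,
$$\mathcal L_n(a)=\frac{2n}{QM}\sup_\lambda\Big\{\sum_{i\le Q}\log(1+\lambda^\top T_i)+\log(1-a\lambda^\top\overline T)\Big\}.$$
For $a\le Q$, Jensen's inequality shows that the objective is nonpositive when $\lambda^\top\overline T<0$. Hence $\mathcal L_n$ is nonincreasing on $(-\infty,Q]$.

Put $\lambda=(Q\hat\Sigma)^{-1/2}v$ and $z=\sqrt Q\,\hat\Sigma^{-1/2}\overline T$. The sum over $i\le Q$ equals $v^\top z-|v|^2/2+o_p(1)$, uniformly on bounded sets. For fixed $|b|<1$, concavity then gives $\mathcal L_n(bQ)=\mathcal M_b(\Lambda_n)+o_p(1)$, where
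$$\mathcal M_b(x)=2\sup_u\{ux-u^2x/2+\log(1-bux)\}.$$
For $0<b<1$ and $x>0$, we have $\mathcal M_b(x)<x<\mathcal M_{-b}(x)$. Since $\Lambda_n\to_d\chi^2_\nu$ and $\mathcal L_n(\hat a)=\Lambda_n+o_p(1)$, monotonicity gives $P(|\hat a|<bQ)\to1$. ∎

**Proof of Theorem 4.4.** In this proof $c>0$ and $z>0$ are fixed numbers. We perturb $P_0$ by rare runs of width $w$ and height $b$, where
$$w=\lceil(c\sqrt n)^{\kappa/\beta}\rceil,\qquad b=c\sqrt n/w,\qquad n'=n+w-1,\qquad\lambda_n=\exp\{-2c_0(c\sqrt n)^\kappa\}.$$
Both $w^\beta$ and $b^\gamma$ are asymptotic to $(c\sqrt n)^\kappa$, and $w=o(\sqrt n)$.

*A family of null laws.* For $0\le\lambda\le\lambda_n$, let $B_j$ be i.i.d. Bernoulli$(\lambda/n')$, and put $\mu=b\{1-(1-\lambda/n')^w\}$. Independently, let $Y_t$ be i.i.d. with density $1-\mu y^1$ relative to the marginal law of $P_0$. With $\mathbf e$ the first unit vector, define
$$X_t=Y_t+b\,\mathbf e\max_{0\le j<w}B_{t-j}.$$
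This process is stationary and centered, and its long-run covariance is at least $\mathrm I/2$. Assumption A.4 holds because $X_t^1$ is continuous.

For $k\ge w$ we have $\alpha(k)=0$. For $k<w$, the past and the future share fewer than $w$ of the $B_j$. Setting these to zero in the future changes it with probability at most $\lambda$, so $\alpha(k)\le2\lambda_n$. Moreover, for a constant $C_q$, we have $F_t\le C_q+b$ always and $P(F_t>C_q)\le\lambda_n$. By the choice of $\lambda_n$, all these laws belong to $\mathcal P$ for large $n$.

*The rejection probability.* Let $\Gamma(\lambda)$ be the probability that $W_n>z^2$. Let $\phi_j\in[0,1]$ be its conditional version, given $Y_1,\dots,Y_n$ and given that exactly $j$ of the $n'$ relevant Bernoulli variables equal one. The function $\phi_j$ does not depend on $\lambda$. With $\mathbb E_0$ denoting expectation when $Y$ has law $P_0$,
$$\Gamma(\lambda)=\sum_j\binom{n'}j\Big(\frac\lambda{n'}\Big)^j\Big(1-\frac\lambda{n'}\Big)^{n'-j}\,\mathbb E_0\Big\{\phi_j\prod_{t\le n}(1-\mu Y_t^1)\Big\}. \tag{14}$$
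This is a polynomial in $\lambda$. For complex $|\lambda|\le1$ we have $|\mu|\le2c/\sqrt n$, and the Cauchy–Schwarz inequality gives
$$|\Gamma(\lambda)|\le e^2(1+|\mu|^2)^{n/2}\le e^{2+2c^2}.$$
Its first three derivatives are therefore bounded on $[0,1/2]$, uniformly in $n$.

Let $p_z=P(\chi^2_\nu>z^2)$. On $[0,\lambda_n]$ we have $|\Gamma-p_z|\le e_n(z^2)$. Suppose that $e_n(z^2)=o(\lambda_n^2)$ along a subsequence. Finite differences at $0$, $\lambda_n/2$ and $\lambda_n$ then show that, along it,
$$\Gamma'(0)\to0,\qquad\Gamma''(0)\to0. \tag{15}$$

*The contradiction.* Put $Z=n^{-1/2}\sum_tY_t^1$ and $\bar\phi_j=\mathbb E_0\phi_j$. Since $\sqrt n\,\mu'(0)\to c$ and $\sqrt n\,\mu''(0)\to0$, differentiation of (14) gives
$$\Gamma'(0)=\bar\phi_1-\bar\phi_0-c\,\mathbb E_0(\phi_0Z)+o(1),$$
$$\Gamma''(0)=\bar\phi_0-2\bar\phi_1+\bar\phi_2+2c\,\mathbb E_0\{(\phi_0-\phi_1)Z\}+c^2\,\mathbb E_0\{\phi_0(Z^2-1)\}+o(1).$$
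Let $\Xi\sim N(0,\mathrm I_\nu)$. The equivalence of $W_n$ and $\Lambda_n$, the central limit theorem and uniform integrability yield $\bar\phi_0\to p_z$, $\mathbb E_0(\phi_0Z)\to0$ and
$$\mathbb E_0\{\phi_0(Z^2-1)\}\to m_z:=\mathbb E\big[(|\Xi|^2/\nu-1)1\{|\Xi|>z\}\big]>0.$$
The first limit in (15) forces $\bar\phi_1\to p_z$. We also have $\bar\phi_2\ge0$ and $\mathbb E_0(\phi_1Z)\le z\bar\phi_1+\mathbb E_0(Z-z)_+$. Hence
$$\liminf\Gamma''(0)\ge\Omega(c,z):=c^2m_z-p_z-2c\{zp_z+\mathbb E(\Xi^1-z)_+\}.$$
If $\Omega(c,z)>0$, this contradicts (15). In that case $\liminf e_n(z^2)/\lambda_n^2>0$, and so
$$e_n(z^2)\ge\exp(-5c_0c^\kappa n^{\kappa/2})\qquad\text{for all large }n.$$

For fixed $z$, we have $\Omega(c,z)>0$ when $c$ is large, which proves (a). For $z\ge1$, we have $m_z\ge(z^2/\nu-1)p_z$ and $\mathbb E(\Xi^1-z)_+\le p_z$. Thus, for any fixed $c>0$, $\Omega(c,z)>0$ when $z$ is large. Taking $c$ so small that $5c_0c^\kappa\le\delta$ proves (b). ∎
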